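\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{condition}{Condition}

\title{\bf Componentwise Convergence Rates in the Deep Partial Linear Cox Model
for Interval-Censored Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known convergence rate in the deep partial linear Cox model for interval-censored data
is a joint one: the baseline cumulative hazard and the nonlinear effect both receive the
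slower of their two rates. We separate them. Let the baseline have known H\"older smoothness
$\alpha>1$, and let the nonlinear effect lie in a known composite H\"older class with
smoothness-to-dimension index $s$. Assume that the covariates are bounded, that the linear
effect is identifiable, and that the two examination times have bounded conditional densities
and a nondegenerate joint law. We construct estimators with rate $n^{-s/(2s+1)}$ for the
nonlinear effect and $n^{-\alpha/(2\alpha+1)}+n^{-s}$ for the baseline. For the baseline taken
at the covariate mean, the rate is $n^{-\alpha/(2\alpha+1)}+n^{-2s/(2s+1)}$. For every
$\alpha>1$ and $s>0$ there is a composite class of index $s$ on which none of these three rates
can be improved. Under two further regularity conditions we prove pointwise asymptotic
normality, for the baseline when $s>1/4$ and for the baseline at the mean when $s>1/6$.
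\end{abstract}

\noindent{\it Keywords:} baseline hazard; deep ReLU network; interval-censoring;
minimax lower bound; partial linear Cox model

\section{Introduction}

Events such as seroconversion or the onset of dementia are detected only at clinic visits, so
their times are interval-censored. Cox regression for such data was developed by Finkelstein
(1986), Huang (1996) and Zhang et al.\ (2010), among others. Partial linear models (Ma and
Kosorok, 2005; Cheng and Wang, 2011) allow some covariates to act nonlinearly. In all of these
models, predicting an absolute risk requires the baseline cumulative hazard $\Lambda_0$ as well
as the linear coefficient $\beta_0$ and any nonlinear effect $g_0$.

Deep ReLU networks can estimate a multivariate $g_0$ that is a composition of simpler functions
(Schmidt-Hieber, 2020). Zhong et al.\ (2022) used them under right censoring, and Zhou et al.\
(2023) under interval-censoring. Let $\alpha$ be the smoothness of $\Lambda_0$, let $s$ be the
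index of the composite class containing $g_0$, defined in \eqref{eq:index}, and put
\[
b_n=n^{-\alpha/(2\alpha+1)},\qquad \gamma_n=n^{-s/(2s+1)}.
\]
In this notation, Theorem~1 of Zhou et al.\ (2023) states that the sieve maximum likelihood
estimator satisfies
\begin{equation}\label{eq:old}
|\hat\beta-\beta_0|+\norm{\hat\Lambda-\Lambda_0}_{L_2}+\norm{\hat g-g_0}_{L_2}
=O_P\{(b_n\vee\gamma_n)\log^2n\}.
\end{equation}
Their Theorem~2 gives efficiency of $\hat\beta$ when $s>1/2$. Convergence rates and efficiency
were also obtained by Wu et al.\ (2024) for current status data and by Du et al.\ (2024) for
interval-censored data. The latter also establish minimax optimality of the network component.

The bound \eqref{eq:old} ties the two functions together. A complicated $g_0$ slows the rate
for the univariate function $\Lambda_0$, and a rough $\Lambda_0$ slows the rate for a smooth
$g_0$. To our knowledge, earlier work on this model does not determine how much of either loss
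is necessary. The question has been studied in additive regression (Horowitz et al., 2006;
van de Geer and Muro, 2014). There, Wahl (2014) attains $b_n$ in the presence of a Sobolev
nuisance function of index $s>\alpha/(2\alpha+1)$, using projections on linear spaces.

In this paper we answer the question for data with two examination times. We assume known
smoothness with $\alpha>1$, bounded covariates, an identifiable linear effect, and upper and
lower density bounds for the examination times. No smoothness is required of the design or of
a least favourable direction. Let $A_0=\Lambda_0\exp(\beta_0^T\E X)$ be the baseline at the mean
of the linear covariate $X$. First, we construct new estimators with the $L_2$ rates
\[
\gamma_n\ \text{ for }g_0,\qquad b_n+n^{-s}\ \text{ for }\Lambda_0,\qquad
b_n+\gamma_n^2\ \text{ for }A_0 .
\]
This improves \eqref{eq:old} by a power of $n$ for the baseline whenever $s<\alpha$, and for
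$g_0$ whenever $s>\alpha$. If $\alpha=2$ and $s=1/3$, for example, the rate $n^{-1/5}\log^2n$
becomes $n^{-1/3}$ for $\Lambda_0$ and $n^{-2/5}$ for $A_0$. Second, for each $s$ we exhibit a
composite class on which all three rates are minimax. No better bound in terms of $(\alpha,s)$
is therefore possible. Third, if the examination times have a bounded joint density and the
baseline hazard is bounded away from zero, we obtain pointwise confidence intervals for $A_0$
when $s>1/6$ and for $\Lambda_0$ when $s>1/4$.

The upper bounds use the fact that both examinations of a subject share one covariate effect,
so a suitable contrast cancels the error in that effect to first order. This adapts
quasi-differencing and orthogonalization from panel data (Chamberlain, 1992; Bonhomme et al.,
2024). The undersmoothing used for $g_0$ follows Horowitz et al.\ (2006) and the
Hilbert--Schmidt argument of Wahl (2014). The passage from $A_0$ to $\Lambda_0$ uses balancing
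weights in the manner of Hirshberg and Wager (2021), Gu et al.\ (2026) and Gu (2026). The lower
bounds match one-observation laws and bound a second moment, as is done in variance estimation
(Wang et al., 2008; Aronow and Lopatto, 2026). One of them exploits the familiar distortion of a
hazard by frailty (Vaupel et al., 1979). Their main new ingredient is a random composite function
whose independent copies are almost orthogonal.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:est} gives the estimators, the
conditions and the theorems, and Section~\ref{sec:conc} discusses their scope. All proofs are in
the Supplementary Material that follows.

\section{Model and Notation}\label{sec:model}

Let $W=(X,Z)\in\R^d\times[0,1]^r$. Given $W$, the failure time $T$ has cumulative hazard
\[
\Lambda_0(t)\exp\{X^T\beta_0+g_0(Z)\}=A_0(t)e^{f_0(W)},\qquad
f_0(W)=(X-\E X)^T\beta_0+g_0(Z).
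\]
We normalize by $\E g_0(Z)=0$, so that $\E f_0(W)=0$. The examination times $U<V$ lie in a fixed
interval $[\tau_0,\tau]$ with $\tau_0\ge0$, and $(U,V)$ is independent of $T$ given $W$. We
observe $n$ independent copies of $(W,U,V,Y_U,Y_V)$, where $Y_t=1\{T>t\}$. With
$S_{A,f}(t)=\exp\{-A(t)e^{f(W)}\}$ and $S_0=S_{A_0,f_0}$,
\[
\E(Y_t\mid W,U,V)=S_0(t),\qquad t\in\{U,V\}.
\]

For functions of time, $\norm{\cdot}$, $\norm{\cdot}_1$ and $\langle\cdot,\cdot\rangle$ are the
$L_2$ norm, $L_1$ norm and inner product for Lebesgue measure on $[\tau_0,\tau]$. For a function
$h$ of an observation, $Ph$ is its expectation over a new observation and $\norm h_P^2=Ph^2$.
Euclidean and operator norms are written $|\cdot|$. The H\"older norm of order $a>0$ is the sum
of the supremum norms of the derivatives up to order $k=\lceil a\rceil-1$ and the
$(a-k)$-H\"older constants of those of order $k$.

Fix dimensions $d_0=r,d_1,\dots,d_q,d_{q+1}=1$, compact intervals $E_0=[0,1],E_1,\dots,E_q$,
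$E_{q+1}=\R$, and $M\ge1$. The composite class $\cH$ consists of the functions
$g^{(q)}\circ\dots\circ g^{(0)}$ with $g^{(i)}:E_i^{d_i}\to E_{i+1}^{d_{i+1}}$, where each
coordinate of $g^{(i)}$ depends on at most $\tilde d_i$ variables and has H\"older norm of order
$a_i$ at most $M$. Its index is
\begin{equation}\label{eq:index}
s=\min_{0\le i\le q}\frac{a_i\prod_{l>i}(a_l\wedge1)}{\tilde d_i}.
\end{equation}
The numerator is the effective smoothness of Schmidt-Hieber (2020), and we read the exponents
of Zhou et al.\ (2023) in this sense. A H\"older ball of order $a$ in $k$ variables has
sup-norm entropy $O(x^{-k/a})$ at radius $x$ (Kolmogorov and Tikhomirov, 1961). Changing
$g^{(i)}$ by $x$ changes the composition by $O(x^{\prod_{l>i}(a_l\wedge1)})$. The covering
numbers of $\cH$ therefore satisfy
\begin{equation}\label{eq:entropy}
\log N(x,\cH,\norm{\cdot}_\infty)\lesssim x^{-1/s},\qquad 0<x\le1.
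\end{equation}

\section{Estimation and asymptotic properties}\label{sec:est}

Let $\cG_n$ be a finite set of ReLU networks with accuracy $\epsilon_n$, as specified in
Condition (C5) below. One may take $\epsilon_n=\gamma_n$. Put $M_1=Me^{M^2}$. Let $\cA$ be the
set of nonnegative nondecreasing functions on $[\tau_0,\tau]$ with H\"older norm of order
$\alpha$ at most $M_1$ and $A(t_1)\ge1/M_1$, where $t_1$ is as in (C2). This set is convex and
compact in $L_2$, and $\Pi$ denotes the projection onto it. Let $\cS_m$ be the space of piecewise
polynomials of degree at most $\lceil\alpha\rceil-1$ on $m$ equal cells, with no continuity
constraint.

Split the sample into five parts of size $n_0=\lfloor n/5\rfloor$, with empirical measures
$\Pn_1,\dots,\Pn_5$. Ties in each minimization are broken by a fixed measurable rule.

\medskip\noindent\emph{Step 1: preliminary fit.}
Let $\cF_n$ consist of the functions $(x-\Pn_1X)^T\beta+g(z)-\Pn_1g$, where $g\in\cG_n$ and
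$\beta$ lies in a minimal $1/n$-net of $\{|\beta|\le M\}$. Let $\cA_n\subset\cA$ be a minimal
sup-norm $b_n$-net. Choose $(\tilde A,\tilde f)\in\cA_n\times\cF_n$ to minimize
$\Pn_2\sum_{t\in\{U,V\}}\{Y_t-S_{A,f}(t)\}^2$.

\medskip\noindent\emph{Step 2: within-subject correction.}
For $A\in\cA$, $f=\tilde f$ and $t\in\{U,V\}$, define
\begin{gather*}
R_t=A(t)+\frac{S_{A,f}(t)-Y_t}{e^{f(W)}S_{A,f}(t)},\qquad
Q=A(V)R_U-A(U)R_V,\qquad L=\frac{R_V}{A(V)}+f(W),\\
D_A\psi=A(V)\psi(U)-A(U)\psi(V),\qquad J_A\psi=\psi(V)/A(V).
\end{gather*}
To first order, $R_t$ has conditional mean $A_0(t)+A(t)(f_0-f)(W)$. The second term cancels in
$Q$. Thus $Q$ carries the shape of the baseline, while the average of $L$ fixes its scale. Put
\[
\cU_j(A,m)=\mathop{\rm arg\,min}_{\psi\in\cS_m}
\big[\Pn_j(Q-D_A\psi)^2+\{\Pn_j(L-J_A\psi)\}^2\big].
\]
With $\rho_n=n^{-1/2}+\epsilon_n^2$, $m_1=\lceil b_n^{-1/\alpha}\rceil$ and
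$m_2=\lceil\rho_n^{-1/\alpha}\rceil$, set
\[
A_1=\Pi\,\cU_3(\tilde A,m_1),\qquad \hat A=\Pi\,\cU_4(A_1,m_1),\qquad
A^\dagger=\cU_4(A_1,m_2).
\]

\medskip\noindent\emph{Step 3: refitting the network.}
Let $\hat f$ minimize $\Pn_5\{Y_V-S_{A^\dagger,f}(V)\}^2$ over $f\in\cF_n$, and let $\hat g$ be
its component $g-\Pn_1g$.

\medskip\noindent\emph{Step 4: moving the baseline to $X=0$.}
Give the subjects of the fifth part weights $w_i\in\R^d$, with $|w_i|\le2M^2$, that minimize
\[
\mathcal I(w)=|\Pn_5wX^T-I_d|+|\Pn_5w|+\sup_{g\in\cH}|\Pn_5\,wg(Z)|.
\]
With $L$ computed from $A=A_1$, set
\[
\hat\beta=\Pn_5\{w(L-J_{A_1}A^\dagger)\},\qquad
\hat\Lambda=\hat A\exp(-\hat\beta^T\Pn_1X).
\]

We use the following conditions.

\begin{condition}[C1]
$|\beta_0|\le M$, $|X|\le M$, and the eigenvalues of $\Sigma=\E\,{\rm Var}(X\mid Z)$ are at
least $1/M$.
\end{condition}

\begin{condition}[C2]
Each of $U$ and $V$ has a conditional density given $W$ that is at most $M$. For fixed
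$\tau_0<t_1\le t_2\le t_3<\tau$, we have $V\ge t_1$, and the law of $(U,V)$ is at least $1/M$
times Lebesgue measure on $[\tau_0,t_2]\times[t_3,\tau]$ and on $[\tau_0,t_1]\times[t_2,\tau]$.
\end{condition}

\begin{condition}[C3]
On $[\tau_0,\tau]$, $\Lambda_0$ is nonnegative and nondecreasing, with H\"older norm of order
$\alpha>1$ at most $M$. Also $\Lambda_0(t_1)\ge1/M$.
\end{condition}

\begin{condition}[C4]
$g_0\in\cH$ and $\E g_0(Z)=0$.
\end{condition}

\begin{condition}[C5]
The sets $\cG_n$ are nonrandom and uniformly bounded. For some
$\gamma_n\le\epsilon_n\le\gamma_n\log^2n$, they satisfy $\log|\cG_n|\lesssim n\epsilon_n^2$ and
$\sup_{g\in\cH}\min_{g'\in\cG_n}\norm{g-g'}_\infty\lesssim\epsilon_n$.
\end{condition}

Condition (C5) can always be met with $\epsilon_n=\gamma_n$. Every $g\in\cH$ is within
$O(\gamma_n)$, in supremum norm, of a bounded ReLU network with depth $O(\log n)$, width $O(n)$
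and $O(n\gamma_n^2\log n)$ nonzero parameters in $[-1,1]$ (Schmidt-Hieber, 2020, proof of
Theorem~1). Keep one such network for each point of a minimal $\gamma_n$-net of $\cH$, and use
\eqref{eq:entropy}. Avoiding logarithms by a net is a classical device (Yang and Barron, 1999).
Alternatively, a minimal $1/n$-net of the entire network class satisfies (C5) with
$\epsilon_n=\gamma_n\log^{3/2}n$ (Schmidt-Hieber, 2020, Lemma~5).

Condition (C2) accommodates the adjacent supports of Zhou et al.\ (2023), by taking
$t_1=t_2=t_3$, and also designs with a minimum gap between visits. It allows
$\Lambda_0(\tau_0)=0$. The bound on $\Sigma$ and the conditional and joint density bounds are not
among their assumptions, but some addition to those assumptions is necessary. For instance, their
stated conditions allow $U=Z$ uniform on $[0,1]$, $V=U+1$ and an independent $X$. Then
$\Lambda_0(t)=te^{c\sin2\pi t}$ and $g_0(z)=-c\sin2\pi z$ give the same law for all small $c$.

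\begin{theorem}[\bf Componentwise rates]\label{thm:rate}
Under Conditions (C1)--(C5), uniformly over the laws that satisfy them,
\begin{gather*}
\norm{\hat g-g_0}_P=O_P(\epsilon_n),\qquad
\norm{\hat\Lambda-\Lambda_0}=O_P(b_n+n^{-s}),\qquad
\norm{\hat A-A_0}=O_P(b_n+\epsilon_n^2).
\end{gather*}
Moreover $|\hat\beta-\beta_0|=O_P(\lambda_n+\epsilon_n^2)$, where $\lambda_n=n^{-\min(s,1/2)}$
if $s\ne1/2$ and $\lambda_n=n^{-1/2}\log n$ if $s=1/2$.
\end{theorem}

By (C2), the same bounds on the baseline hold in $L_2$ of the laws of $U$ and $V$.

\begin{theorem}[\bf Lower bounds]\label{thm:lower}
For every $\alpha>1$ and $s>0$ there are a dimension $r$ and a composite class $\cH$ of index
$s$ with the following property. Let $M$ be sufficiently large, and let $\mathcal P$ be the set
of laws satisfying (C1)--(C4). Then, for some $c>0$,
\[
\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{P\in\mathcal P}
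P^n(\norm{\hat\theta-\theta}\ge c\,x_n)>0,
\]
in the norms of Theorem~\ref{thm:rate}, for each of the pairs
\[
(\theta,x_n)=(g_0,\gamma_n),\quad(\Lambda_0,b_n+n^{-s}),\quad(A_0,b_n+\gamma_n^2),\quad
(\beta_0,n^{-\min(s,1/2)}).
\]
The lower bound $b_n$ for $\Lambda_0$ and $A_0$ holds for every composite class when $M$ is
large.
\end{theorem}

Consequently the univariate rate $b_n$ is attainable on all composite classes of index $s$ if and
only if
\[
s\ge\frac{\alpha}{2\alpha+1}\quad\text{for }\Lambda_0,\qquad\qquad
s\ge\frac{\alpha}{2\alpha+2}\quad\text{for }A_0 .
\]
Both thresholds are below $1/2$. When $s<\alpha/(2\alpha+1)$, the choice of reference value for
$X$ changes the worst-case exponent. The proof also shows that the lower bounds $\gamma_n^2$ and
$n^{-s}$, for $s<1/2$, persist when $T\wedge\tau$ is observed exactly.

For inference on the baseline, take $\bar A=\cU_4(A_1,m)$ with a larger $m$. Let $\phi$ be the
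vector formed by an orthonormal basis of $\cS_m$. With $D$, $J$ and $Q$ computed from $A_1$, put
\begin{equation}\label{eq:gram}
\hat G=\Pn_4(D\phi)(D\phi)^T+(\Pn_4J\phi)(\Pn_4J\phi)^T,\qquad
\hat\sigma^2(t)=n_0^{-1}\Pn_4\{\phi(t)^T\hat G^{-1}(D\phi)Q\}^2 .
\end{equation}

\begin{theorem}[\bf Asymptotic normality]\label{thm:clt}
Assume (C1)--(C5), that $(U,V)$ has a joint density at most $M$, and that $\Lambda_0'\ge1/M$.
Fix $t\in(\tau_0,\tau]$. If $m^2\log n/n\to0$ and $b_n+\epsilon_n^2=o(\sqrt{m/n})$, then
$\hat\sigma^2(t)\asymp m/n$ with probability tending to one, and
\[
\{\bar A(t)-A_0(t)\}/\hat\sigma(t)\rightsquigarrow N(0,1).
\]
If also $n^{-s}=o(\sqrt{m/n})$, the same limit holds for $\Lambda_0(t)$ after $\bar A(t)$ and
$\hat\sigma(t)$ are multiplied by $\exp(-\hat\beta^T\Pn_1X)$.
\end{theorem}

An admissible $m$ exists for $A_0(t)$ when $s>1/6$, and for $\Lambda_0(t)$ when $s>1/4$.

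\section{Conclusion}\label{sec:conc}

Under (C1)--(C5), the joint rate \eqref{eq:old} can be replaced by a separate rate for each
component. With $\epsilon_n=\gamma_n$, the rates for the unknown functions are the best possible
in terms of $(\alpha,s)$. The correction that produces $\hat A$ is a linear least squares problem
followed by a convex projection.

Our results concern the estimators of Section~\ref{sec:est}, not the sieve maximum likelihood
estimator. They assume known smoothness and exact minimization, and we make no efficiency claim
for $\hat\beta$. Below the two thresholds, particular composite classes may allow faster rates
than the class in Theorem~\ref{thm:lower}. Finding the rate for each individual class, adapting
to unknown smoothness, and assessing numerical performance are left for future work.

\appendix
\section*{Supplementary Material}

Constants depend only on quantities fixed in the conditions, and on $t$ in the proof of
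Theorem~\ref{thm:clt}. Each step is analysed conditionally on the earlier parts of the sample.

\section{Preliminary lemmas}

We use three standard inequalities.
\begin{itemize}
\item[(I1)] If $\mathcal L$ is a finite, uniformly bounded class with
$\log|\mathcal L|\lesssim nx^2$ and $nx^2\ge1$, then
$\max_{\ell\in\mathcal L}|(\Pn_j-P)\ell|/(x\norm\ell_P+x^2)=O_P(1)$. This is Bernstein's
inequality with a union bound.
\item[(I2)] If a random vector $y$ has dimension $O(m)$, $|y|^2\lesssim m$ and
$|Pyy^T|\lesssim1$, and if $m\log n=o(n)$, then $|(\Pn_j-P)yy^T|=O_P(\sqrt{m\log n/n})$. This
follows from the matrix Bernstein inequality (Tropp, 2012).
\item[(I3)] If a uniformly bounded class $\mathcal L$ has sup-norm entropy $O(x^{-1/s})$, then
\[
\E\sup_{\ell\in\mathcal L}|(\Pn_j-P)\ell|\lesssim n^{-1/2}+
\inf_{0<\eta<1}\Big(\eta+n^{-1/2}\int_\eta^1x^{-1/(2s)}dx\Big)\lesssim\lambda_n .
\]
This is symmetrization and Dudley's bound (Wainwright, 2019, Theorem~5.22), with $\eta=n^{-s}$.
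\end{itemize}

Note that $A_0\in\cA$. A difference $u$ of two members of $\cA$ is bounded and Lipschitz, so
$|u|\ge\norm u_\infty/2$ on an interval of length $\gtrsim\norm u_\infty$. Hence
\begin{equation}\label{eq:interp}
\norm u_\infty\lesssim\norm u^{2/3},\qquad\norm{u^2}\lesssim\norm u^{5/3}.
\end{equation}
The conditional density bound in (C2) gives, for all $\psi$ and $h$,
\begin{equation}\label{eq:factor}
P\big[\{|\psi(U)|+|\psi(V)|\}\,|h(W)|\big]\le2M\norm\psi_1P|h| .
\end{equation}
Define the bilinear form $\cB_A(\chi,\psi)=P(D_A\chi\,D_A\psi)+(PJ_A\chi)(PJ_A\psi)$.

\begin{lemma}\label{lem:coercive}
Uniformly in $A\in\cA$ and $\psi\in L_2$, we have
$\inf_{a\in\R}\norm{\psi-aA}\lesssim\norm{D_A\psi}_P$ and $\cB_A(\psi,\psi)\asymp\norm\psi^2$.
\end{lemma}

\begin{proof}
Since $A(t_1)\ge1/M_1$ and $A$ is monotone and Lipschitz, both $\int_{\tau_0}^{t_1}A^2$ and
$\int_{t_3}^\tau A^2$ are bounded away from zero. Write $\psi=aA+\psi_1$ with
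$\int_{t_3}^\tau A\psi_1=0$. As $D_AA=0$, we have $D_A\psi=D_A\psi_1$. Integrate $(D_A\psi_1)^2$
over the first rectangle of (C2). The cross term vanishes, so
$\int_{\tau_0}^{t_2}\psi_1^2\lesssim\norm{D_A\psi}_P^2$. The second rectangle gives
\[
\int_{\tau_0}^{t_1}A^2\int_{t_2}^\tau\psi_1^2
\le2M\norm{D_A\psi}_P^2+2\int_{t_2}^\tau A^2\int_{\tau_0}^{t_1}\psi_1^2 .
\]
Thus $\norm{\psi_1}\lesssim\norm{D_A\psi}_P$. Since $A(V)\ge1/M_1$, we also have
$PJ_A\psi=a+O(\norm{\psi_1})$. This proves the lower bound on $\cB_A$. The upper bound follows
from the bounded densities of $U$ and $V$.
\end{proof}

\begin{lemma}\label{lem:pilot}
Some $f_n\in\cF_n$ satisfies $\norm{f_n-f_0}_\infty=O_P(\epsilon_n)$, and
\[
\norm{\tilde A-A_0}+\norm{\tilde f-f_0}_P=O_P(b_n+\epsilon_n).
\]
\end{lemma}

\begin{proof}
By (I1) for $\Pn_1$, $\max_{f\in\cF_n}|Pf|=O_P(\epsilon_n)$. Together with (C5) and $Pf_0=0$,
this gives $f_n$. The excess risk in Step~1 is
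$\mathsf d^2(A,f)=\sum_{t\in\{U,V\}}\norm{S_{A,f}(t)-S_0(t)}_P^2$, and the excess loss has
$L_2(P)$ norm $O(\mathsf d)$. Also $\log|\cA_n\times\cF_n|\lesssim nx^2$ for $x=b_n+\epsilon_n$.
Compare the minimizer with $f_n$ and the point of $\cA_n$ nearest to $A_0$. By (I1),
$\mathsf d=\mathsf d(\tilde A,\tilde f)$ satisfies $\mathsf d^2\le O_P(1)(x\mathsf d+x^2)$, so
$\mathsf d=O_P(x)$.

Put $e_t=\tilde A(t)e^{\tilde f-f_0}-A_0(t)$. All the functions involved are bounded, so
$\norm{e_U}_P+\norm{e_V}_P\lesssim\mathsf d$. We have
$\tilde A(V)e_U-\tilde A(U)e_V=D_{A_0}\tilde A$. Lemma~\ref{lem:coercive} therefore gives
$\norm{\tilde A-aA_0}\lesssim\mathsf d$, where $a=\langle\tilde A,A_0\rangle/\norm{A_0}^2\asymp1$.
Substituting this into $e_V$ and using $A_0(V)\ge1/M_1$, we obtain
$\norm{\tilde f-f_0+\log a}_P\lesssim\mathsf d$. Hence $|\log a|\lesssim\mathsf d+|P\tilde f|$,
and both bounds follow.
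\end{proof}

\begin{lemma}\label{lem:update}
In Step~2 let $A\in\cA$ and $f\in\cF_n$ be fixed, and suppose $m\log n=o(n)$. Put $u=A_0-A$,
$h=f_0-f$ and
\[
\omega=n^{-1/2}+m^{-\alpha}+\norm u^{5/3}+\norm h_P^2 .
\]
Uniformly in $(A,f)$, the error $v=\cU_j(A,m)-A_0$ satisfies
\[
\norm v+m^{-1/2}\norm v_\infty=O_P(\sqrt{m/n}+\omega).
\]
Moreover $v=v_1+v_2$, where $\E\langle v_1,\psi\rangle^2\lesssim\norm\psi^2/n$ for every fixed
$\psi\in L_2$, and $\norm{v_2}=O_P(\omega+m\sqrt{\log n}/n)$.
\end{lemma}

\begin{proof}
We drop the subscript $A$. Let $\varrho=u(U)^2+u(V)^2+h(W)^2$. Taylor's formula for
$(a,y)\mapsto\exp(-ae^y)$ on a bounded set gives, for $t\in\{U,V\}$,
\[
S_0(t)=S_{A,f}(t)-e^{f}S_{A,f}(t)\{u(t)+A(t)h\}+O(\varrho).
\]
Thus $\E(R_t\mid W,U,V)=A_0(t)+A(t)h+O(\varrho)$, and
\begin{equation}\label{eq:means}
\E(Q\mid W,U,V)=DA_0+O(\varrho),\qquad \E(L\mid W,U,V)=JA_0+f_0+O(\varrho).
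\end{equation}
Both $Q$ and $L$ are bounded.

Let $A_*\in\cS_m$ be the piecewise Taylor approximation of $A_0$, so that
$\norm{A_*-A_0}_\infty\lesssim m^{-\alpha}$. Rescaled Legendre polynomials show that
$|\phi(t)|^2\asymp m$ uniformly in $t$. Define $\hat G$ as in \eqref{eq:gram} with $\Pn_j$, and
let $G$ be the matrix of $\cB$ in the basis $\phi$. By Lemma~\ref{lem:coercive}, the eigenvalues
of $G$ are bounded away from zero and infinity. We have $|PJ\phi|\lesssim1$ and
$|(\Pn_j-P)J\phi|=O_P(\sqrt{m/n})$. With (I2), this shows that $\hat G$ is invertible with
probability tending to one and
\begin{equation}\label{eq:Ginv}
|\hat G-G|+|\hat G^{-1}-G^{-1}|=O_P(\sqrt{m\log n/n}).
\end{equation}
The normal equations are
\begin{equation}\label{eq:normal}
\cU_j(A,m)-A_*=\phi^T\hat G^{-1}\xi,\qquad
\xi=\Pn_j\{D\phi\,(Q-DA_*)\}+(\Pn_jJ\phi)\,\Pn_j(L-JA_*).
\end{equation}
Let $\zeta=(\Pn_j-P)\{D\phi\,(Q-DA_*)\}$. Since $Q-DA_*$ is bounded,
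$|\E\zeta\zeta^T|\lesssim1/n$, and hence $|\zeta|=O_P(\sqrt{m/n})$. For $\norm\psi\le1$,
\eqref{eq:means}, the Cauchy--Schwarz inequality, \eqref{eq:factor} and \eqref{eq:interp} give
\[
|P\{D\psi\,(Q-DA_*)\}|\lesssim m^{-\alpha}+\norm{u^2}+\norm h_P^2\lesssim\omega .
\]
Since $Pf_0=0$, \eqref{eq:means} also gives $\Pn_j(L-JA_*)=O_P(\omega)$. Therefore
$|\xi-\zeta|=O_P(\omega)$, and the first assertion follows from \eqref{eq:normal}. For the second,
take $v_1=\phi^TG^{-1}\zeta$. Bessel's inequality gives the bound on
$\E\langle v_1,\psi\rangle^2$. The remainder
\[
v_2=(A_*-A_0)+\phi^T\hat G^{-1}(\xi-\zeta)+\phi^T(\hat G^{-1}-G^{-1})\zeta
\]
has the stated order by \eqref{eq:Ginv}.
\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}

\emph{The baseline at the mean.} The projection $\Pi$ does not increase the distance to $A_0$,
and $\sqrt{m_1/n}+m_1^{-\alpha}\lesssim b_n$. Lemmas~\ref{lem:pilot} and~\ref{lem:update} give
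\begin{equation}\label{eq:A1}
\norm{A_1-A_0}=O_P(b_n+\epsilon_n^{5/3}).
\end{equation}
As $b_n\le n^{-1/3}$, it follows that
\begin{equation}\label{eq:rem}
\norm{A_1-A_0}^{5/3}+\norm{\tilde f-f_0}_P^2=O_P(\rho_n).
\end{equation}
A second use of Lemma~\ref{lem:update} yields
$\norm{\hat A-A_0}=O_P(b_n+\rho_n)=O_P(b_n+\epsilon_n^2)$.

\medskip\noindent\emph{The auxiliary estimator.} Let $v=A^\dagger-A_0$. We have
$m_2^{-\alpha}\le\rho_n$ and $m_2\lesssim\rho_n^{-1/\alpha}\le n^{1/(2\alpha)}$, with $\alpha>1$.
Lemma~\ref{lem:update} and \eqref{eq:rem} give
\begin{equation}\label{eq:v}
\norm v^2=O_P(\rho_n),\qquad\norm v_\infty=o_P(1),\qquad\norm{v_2}=O_P(\rho_n).
\end{equation}
Let $\kappa(V,W)$ be bounded by a constant and determined by the first three parts of the sample.
Integrating over a new observation, $\E\{\kappa\,v(V)\mid W\}=\langle K_W,v\rangle$. Here $K_W$
is $\kappa$ times the conditional density of $V$, so $\norm{K_W}\lesssim1$. By Fubini's theorem
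and Lemma~\ref{lem:update}, $\E P\langle K_W,v_1\rangle^2\lesssim1/n$. Hence
\begin{equation}\label{eq:weak}
\norm{\E\{\kappa\,v(V)\mid W\}}_P=O_P(\rho_n).
\end{equation}
From now on we work on the event $\norm v_\infty\le1/(2M_1)$, where $A^\dagger(V)\asymp1$.

\medskip\noindent\emph{The nonlinear effect.} Write $S_f=S_{A^\dagger,f}(V)$,
$\ell_f=(Y_V-S_f)^2$ and $k=f-f_0$. Then
\[
P(\ell_f-\ell_{f_0})=\norm{S_f-S_{f_0}}_P^2+2P[(S_f-S_{f_0})\{S_{f_0}-S_0(V)\}].
\]
The first term is of exact order $\norm k_P^2$. With $\kappa=A_0(V)e^{2f_0}S_0(V)^2$, Taylor's
formula shows that the product in the second term is
\[
\kappa\,k\,v(V)+O\{|k|v(V)^2+k^2|v(V)|\}.
\]
By \eqref{eq:weak}, \eqref{eq:factor} and \eqref{eq:v}, its expectation is
$O_P(\rho_n)\norm k_P+o_P(1)\norm k_P^2$, uniformly over $\cF_n$. Further,
$\norm{\ell_f-\ell_{f_0}}_P\lesssim\norm k_P$ and $\rho_n\lesssim\epsilon_n$. Applying (I1) to
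the inequality $\Pn_5\ell_{\hat f}\le\Pn_5\ell_{f_n}$ gives
\[
\norm{\hat f-f_0}_P^2\le O_P(1)\big(\epsilon_n\norm{\hat f-f_0}_P+\epsilon_n^2\big).
\]
So $\norm{\hat f-f_0}_P=O_P(\epsilon_n)$. If $\beta$ is the linear coefficient of $\hat f$, then
conditioning on $Z$ and using (C1) gives $|\beta-\beta_0|^2\le M\norm{\hat f-f_0}_P^2$. Since
$\Pn_1X-\E X=O_P(n^{-1/2})$, we conclude that $\norm{\hat g-g_0}_P=O_P(\epsilon_n)$.

\medskip\noindent\emph{The coefficient and the baseline at zero.} The weights
$w^*=\Sigma^{-1}\{X-\E(X\mid Z)\}$ are feasible in Step~4. They satisfy $Pw^*X^T=I_d$ and
$\E(w^*\mid Z)=0$. By \eqref{eq:entropy} and (I3),
$\mathcal I(w)\le\mathcal I(w^*)=O_P(\lambda_n)$.

The response $Y^*=L-J_{A_1}A^\dagger$ is bounded. By \eqref{eq:means},
$\E(Y^*\mid W)=f_0(W)+e(W)$, where
\[
e(W)=-\E\{v(V)/A_1(V)\mid W\}+O\{\norm{A_1-A_0}^2+(\tilde f-f_0)(W)^2\}.
\]
Equations \eqref{eq:rem} and \eqref{eq:weak} give $P|e|=O_P(\rho_n)$. Now
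\[
\hat\beta-\beta_0=(\Pn_5wf_0-\beta_0)+\Pn_5we+\Pn_5w\{Y^*-\E(Y^*\mid W)\}.
\]
The first term is $O(\mathcal I(w))$ and the second is $O_P(\rho_n)$. The weights are bounded and
depend only on the covariates, so the third is $O_P(n^{-1/2})$ by a conditional variance
calculation. Thus $|\hat\beta-\beta_0|=O_P(\lambda_n+\epsilon_n^2)$, and
$\norm{\hat\Lambda-\Lambda_0}=O_P(b_n+\lambda_n+\epsilon_n^2)$. Finally, $\lambda_n+\epsilon_n^2$
is $O(n^{-s})$ if $s<1/2$ and $o(b_n)$ if $s\ge1/2$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

In the \emph{reference law}, $X$ has independent symmetric $\pm1$ coordinates, $Z$ is uniform on
$[0,1]^r$, and $(U,V)$ is uniform on $[\tau_0,t_2]\times[t_2,\tau]$. These three vectors are
independent, and $\Lambda_0(t)=t$, $\beta_0=0$, $g_0=0$. It satisfies (C1)--(C4) for large $M$.

\subsection*{The classical terms}

Add to $\Lambda_0$ a function $\psi$ supported in $[(t_2+\tau)/2,\tau]$ with $|\psi'|\le1/2$.
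This changes only outcome probabilities that are bounded away from zero, so the Kullback--Leibler
divergence from the reference law is $O(\norm\psi^2)$. Replacing $f_0=0$ by a bounded $f$
multiplies the conditional law of $T\wedge\tau$ by $1+O(|f|)$, so the divergence is then
$O(\norm f_P^2)$.

Take for $\psi$ the sums of subsets of $m\asymp n^{1/(2\alpha+1)}$ disjoint smooth bumps of width
$\asymp1/m$ and height $cm^{-\alpha}$. The Varshamov--Gilbert bound supplies at least $2^{m/8}$
such sums at mutual distance $\gtrsim cb_n$. Their $n$-sample divergences from the reference law
are $O(c^2m)$. For small $c$, Fano's method (Tsybakov, 2009, Theorem~2.5 and Lemma~2.9) gives the
lower bound $b_n$ for $\Lambda_0=A_0$. A two-point comparison gives $n^{-1/2}$ for $\beta_0$.
Both arguments apply to every $\cH$.

For $s\ge1/2$ take $q=0$, $r=1$ and $a_0=s$. The same argument, with $m\asymp n^{1/(2s+1)}$ bumps
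of integral zero and height $cm^{-s}$, gives $\gamma_n$ for $g_0$. As
$\gamma_n^2\vee n^{-s}\le n^{-1/2}\le b_n$, this case is complete. From now on $s<1/2$.

\subsection*{A random composite function}

Write $|\cdot|_\infty$ for the maximum norm on $\R^p$.

\begin{lemma}\label{lem:path}
There are an integer $p$, constants $c_0,C>0$, and a random function $F:[0,1]\to[0,2]^p$ with
$|F(x)-F(y)|_\infty\le C|x-y|^s$, such that for an independent copy $\tilde F$,
\[
\E\exp\Big\{c_0\int_0^1|F(x)-\tilde F(x)|_\infty^{-1/s}\,dx\Big\}\le\frac{17}{16}.
\]
\end{lemma}

\begin{proof}
Choose integers $B$ and $p$ with $B^s\ge40$ and $2^p\ge8B^2$. Let $\xi_{ji}$, for $j\ge0$ and
$0\le i\le B^j$, be independent and uniform on $[0,1]^p$. Let $F^{(j)}$ interpolate linearly the
values $B^{-js}\xi_{ji}$ at the points $iB^{-j}$. Put $F=\sum_jF^{(j)}$ and
$F_{<j}=\sum_{l<j}F^{(l)}$. Then $F-F_{<j}$ takes values in $[0,2B^{-js}]^p$, and $F_{<j}$ has
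Lipschitz constant at most $\sum_{l<j}B^{l(1-s)}\le B^{j(1-s)}$. Choosing $j$ with
$B^{-j-1}<|x-y|\le B^{-j}$ gives the H\"older bound with $C=3B^s$.

Let $H=F-\tilde F$ and $H_{<j}=F_{<j}-\tilde F_{<j}$. Call a level-$j$ interval
$[iB^{-j},(i+1)B^{-j}]$ \emph{live} if $|H_{<j}|_\infty\le3B^{-js}$ at one of its points, and let
$N_j$ count the live intervals of level $j$. Then $N_0=1$. The parent of a live interval is live,
because $3B^{-(j+1)s}+B^{-js}\le3B^{-js}$. Every $x$ with $|H(x)|_\infty\le B^{-js}$ lies in a
live interval of level $j$, so these points have measure at most $N_jB^{-j}$. With
$N=\sum_jN_j$, it follows that
\begin{equation}\label{eq:progeny}
\int_0^1|H|_\infty^{-1/s}\le1+\sum_{j\ge0}B^{j+1}N_jB^{-j}\le2BN .
\end{equation}

Condition on the $\sigma$-field $\mathcal E_j$ generated by the coefficients of $F$ and
$\tilde F$ at levels below $j$. It determines the live intervals of levels up to $j$. If an
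interval of level $j+1$ is live, its left endpoint $x$ satisfies
$|H_{<j+1}(x)|_\infty\le5B^{-(j+1)s}$, by the Lipschitz bound. The vector $H_{<j+1}(x)$ has an
independent summand $aB^{-js}\xi_{ji}$ with $a\ge1/2$. So this event has conditional probability
at most $(20B^{-s})^p\le2^{-p}$. A given level-$j$ interval therefore has a live child with
conditional probability at most $B2^{-p}\le1/(8B)$.

Given $\mathcal E_j$, the event of having a live child depends only on the level-$j$ coefficients
at the two endpoints of the interval. These events are thus conditionally independent among the
even intervals, and also among the odd ones. Since $N_{j+1}/B$ is at most the number of intervals
with a live child, the Cauchy--Schwarz inequality gives
\[
\E(e^{N_{j+1}/B}\mid\mathcal E_j)\le\{1+e^2/(8B)\}^{N_j/2}\le e^{N_j/(2B)} .
\]
Hence $\exp\{(N_0+\dots+N_{j-1}+2N_j)/(2B)\}$ is a supermartingale started at $e^{1/B}$. By
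monotone convergence, $\E e^{N/(2B)}\le e^{1/B}\le17/16$. In view of \eqref{eq:progeny}, we may
take $c_0=1/(4B^2)$.
\end{proof}

Let $\nu=\lceil1/s\rceil$ and $r=2+p\nu$, and write $z=(z_0,z_1,(z_{lk})_{l\le p,k\le\nu})$. For
$0<\eta\le1$ define the phase
\[
\Phi_F(z)=z_0+\eta^{-1}\sum_{l=1}^p\sum_{k=1}^\nu F_l(z_1)z_{lk}.
\]
Let $\Xi$ be a fixed Lipschitz function with period one and integral zero over a period. Then
$g_F=\eta\,\Xi(\Phi_F)$ is the composition of three layers.
\begin{itemize}
\item The first maps $z$ to $(F(z_1),z_0,(z_{lk}))\in[0,2]^{d_1}$, where $d_1=1+p+p\nu$. It has
$(a_0,\tilde d_0)=(s,1)$.
\item The second is the quadratic polynomial that returns $y=\eta\Phi_F(z)$, with values in
$[0,2+4p\nu]$. It has $(a_1,\tilde d_1)=(d_1,d_1)$.
\item The third is $y\mapsto\eta\,\Xi(y/\eta)$. It has $(a_2,\tilde d_2)=(1,1)$.
\end{itemize}
The H\"older norms are bounded independently of $\eta$ and $F$. These parameters define our class
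$\cH$, which has index $s$ and contains $\pm g_F$ when $M$ is large. For uniform $Z$, the phase
$\Phi_F(Z)$ is uniform modulo one, so $\E g_F(Z)=0$ for every $F$.

\begin{lemma}\label{lem:mix}
Let $K_\varphi$, $\varphi\in\R/\mathbb Z$, be a measurable family of probability laws with
densities $k_\varphi$ relative to $\bar K=\int_0^1K_\varphi\,d\varphi$. Put
$\sigma^2=\int_0^1\!\int(k_\varphi-1)^2\,d\bar K\,d\varphi$. Under $P_F$, let $Z$ be uniform and
let the remaining variables have conditional law $K_{\Phi_F(Z)}$. Under $\bar P$, let $Z$ be
uniform and let them have law $\bar K$, independently of $Z$. If $n\sigma^2\eta^{1/s}\le c_0$,
then the total variation distance between $\E_FP_F^n$ and $\bar P^n$ is at most $1/8$.
\end{lemma}

\begin{proof}
Expand $k_\varphi=1+\sum_{j\ne0}c_je^{2\pi ij\varphi}$ with $c_j\in L_2(\bar K)$, so that
$\sum_{j\ne0}\int|c_j|^2d\bar K=\sigma^2$. Parseval's identity in $z_0$ gives
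\[
\Gamma:=\int\frac{dP_F}{d\bar P}\frac{dP_{\tilde F}}{d\bar P}\,d\bar P-1
=\sum_{j\ne0}\int|c_j|^2d\bar K\int e^{2\pi ij\{\Phi_F(z)-\Phi_{\tilde F}(z)\}}dz .
\]
Fix $z_1$ and choose $l$ to maximize $|H_l(z_1)|$, where $H=F-\tilde F$. Each of the $\nu$
integrals over $z_{l1},\dots,z_{l\nu}$ has modulus at most $1\wedge(\eta/|H(z_1)|_\infty)$. The
other integrals have modulus at most one. As $\nu\ge1/s$, we get
$|\Gamma|\le\sigma^2\eta^{1/s}\int_0^1|H|_\infty^{-1/s}$. By Lemma~\ref{lem:path},
\[
\chi^2(\E_FP_F^n,\bar P^n)=\E(1+\Gamma)^n-1\le\E e^{n|\Gamma|}-1\le1/16 .
\]
Total variation is at most half the square root of the $\chi^2$ divergence.
\end{proof}

We now fix $\Xi$. Let $X_1$ be Bernoulli$(1/2)$, let $\varepsilon$ be independent and uniform on
$[-1,1]$, and put $\Theta=X_1-1/2+\varepsilon$. The density of $\Theta$ is at least $1/4$ on its
support $[-3/2,3/2]$. Let $\Xi(\varphi)$ be the quantile of $\Theta$ at level
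$2\,{\rm dist}(\varphi,\mathbb Z)$. Then $\Xi$ is Lipschitz and periodic, and for uniform
$\varphi$ it has the law of $\Theta$, which has mean zero.

In both constructions below, $K_\varphi$ is a law of $(X,U,V,T\wedge\tau)$. Together with $Z$,
these variables determine an observation almost surely.

\subsection*{The term $\gamma_n^2$, and the bound for $g_0$}

Keep the reference design and $\beta_0=0$. Take $g_0=g_F$ and
$\Lambda_0=\Lambda_\eta=\Psi_\eta^{-1}$, where
\[
\Psi_\eta(a)=-\log\int_0^1\exp\{-ae^{\eta\Xi(\varphi)}\}\,d\varphi
=a-\tfrac12\eta^2\E\Theta^2\,(a^2-a)+O(\eta^3),
\]
uniformly for bounded $a$. The function $\Psi$ is smooth in $(a,\eta)$ and increasing in $a$,
with $\Psi_\eta(0)=0$ and $\Psi_0(a)=a$. By the inverse function theorem, for small $\eta$ the
function $\Lambda_\eta$ satisfies (C3), and on $[0,\tau]$
\[
\Lambda_\eta(t)=t+\tfrac12\eta^2\E\Theta^2\,(t^2-t)+O(\eta^3),\qquad
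\Lambda_\eta'(t)=1+O(\eta).
\]
This model is $P_F$ for the family $K_\varphi$ in which $T$ has cumulative hazard
$\Lambda_\eta e^{\eta\Xi(\varphi)}$. Averaged over $\varphi$, the survival function is exactly
$\exp\{-\Psi_\eta(\Lambda_\eta(t))\}=e^{-t}$. So $\bar P$ is the reference law. The density of
$T$ on $[0,\tau)$ and the probability of $T\ge\tau$ differ from their reference values by factors
$1+O(\eta)$. Hence $\sigma^2\lesssim\eta^2$.

Lemma~\ref{lem:mix} therefore applies with $\eta=c\gamma_n$ for small $c$. Every test between
the reference law and the mixture has error probabilities summing to at least $7/8$. For every
$F$, the baseline $A_0=\Lambda_\eta$ is at distance $\asymp\gamma_n^2$ from its reference value,
and $\norm{g_F}_P\asymp\gamma_n$. Any estimator yields a test, by thresholding its distance to
the reference value at half the separation. This proves the lower bounds $\gamma_n^2$ for $A_0$
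and $\gamma_n$ for $g_0$.

\subsection*{The term $n^{-s}$}

Change only the first coordinate of $X$ in the reference design. Given $Z$, draw it from the
conditional law of $X_1$ given $\Theta=\Xi(\Phi_F(Z))$. Its conditional success probability is
$1/2$ when $|\Theta|\le1/2$, and is zero or one otherwise. Thus
$\Sigma={\rm diag}(1/8,1,\dots,1)$ and (C1) holds. For each sign take
\[
\Lambda_0(t)=te^{\pm\eta/2},\qquad\beta_0=(\mp\eta,0,\dots,0)^T,\qquad g_0=\pm g_F .
\]
The conditional cumulative hazard is $t\exp\{\pm\eta(\Theta-X_1+1/2)\}=te^{\pm\eta\varepsilon}$.
After averaging over the phase, $\varepsilon$ is symmetric and independent of $(X,U,V)$. So the
two families $K_\varphi^\pm$ have the same average $\bar K$.

Their densities relative to $\bar K$ are bounded: the factor for $X_1$ is at most two, and the
factor for $T\wedge\tau$ is $1+O(\eta)$. Hence $\sigma^2\lesssim1$, and Lemma~\ref{lem:mix}
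applies to both signs with $\eta=cn^{-s}$. The two mixtures are within $1/4$ in total variation,
while their values of $\Lambda_0$, and of $\beta_0$, are at distance $\asymp n^{-s}$. The same
testing argument gives the lower bound $n^{-s}$ for both parameters. Combining the bounds proves
the theorem. \qed

\section{Proof of Theorem~\ref{thm:clt}}

We use the notation of Lemma~\ref{lem:update} with $(A,f)=(A_1,\tilde f)$. The assumptions on $m$
imply $m\to\infty$ and $m^{-\alpha}=o(b_n)$. By Lemma~\ref{lem:pilot}, \eqref{eq:interp} and
\eqref{eq:A1},
\begin{equation}\label{eq:small}
\omega+\norm u_\infty^2=O_P(b_n+\epsilon_n^2)=o_P(\sqrt{m/n}).
\end{equation}

\emph{Localization.} Let $\chi=\phi^TG^{-1}\phi(t)$, so that $\cB(\chi,\psi)=\psi(t)$ for all
$\psi\in\cS_m$. Expanding the definition of $\cB$ gives
\[
\cB(\psi_1,\psi_2)=\int\mu\psi_1\psi_2+\iint K(x,y)\psi_1(x)\psi_2(y)\,dx\,dy,
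\]
where $\mu(x)=\int A(y)^2\{p_{UV}(x,y)+p_{UV}(y,x)\}\,dy$ and $p_{UV}$ is the joint density. The
kernel $K$ is bounded because $p_{UV}$ is bounded, and $\mu\asymp1$ by (C2).

Define $\chi_0\in\cS_m$ by $\int\mu\chi_0\psi=\psi(t)$ for all $\psi\in\cS_m$. It is supported
on the cell containing $t$ and has $\norm{\chi_0}^2\asymp m$, so $\norm{\chi_0}_1\lesssim1$. It
follows that $|\cB(\chi-\chi_0,\psi)|\lesssim\norm\psi$ on $\cS_m$, and Lemma~\ref{lem:coercive}
gives $\norm{\chi-\chi_0}\lesssim1$. Consequently
\[
\norm\chi_1\lesssim1,\qquad\norm\chi^2\asymp m,\qquad\norm\chi_\infty\lesssim m .
\]

\emph{Linearization.} Put $\varepsilon=Q-\E(Q\mid W,U,V)$. Since $|\xi|=O_P(\sqrt{m/n})$,
\eqref{eq:Ginv} and the condition $m^2\log n=o(n)$ allow us to replace $\hat G$ by $G$ in
\eqref{eq:normal}:
\[
\bar A(t)-A_0(t)=\Pn_4\{D\chi\,(Q-DA_*)\}+(\Pn_4J\chi)\,\Pn_4(L-JA_*)+o_P(\sqrt{m/n}).
\]
The second term is $O_P(\omega)$, because $P|J\chi|\lesssim1$. By \eqref{eq:means} and
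\eqref{eq:factor},
\[
P|D\chi\,(Q-DA_*-\varepsilon)|\lesssim m^{-\alpha}+\norm u_\infty^2+\norm h_P^2 .
\]
With \eqref{eq:small}, we obtain
$\bar A(t)-A_0(t)=\Pn_4(\varepsilon D\chi)+o_P(\sqrt{m/n})$.

\emph{The variance.} Let $\sigma_m^2=P(\varepsilon D\chi)^2$, which is $O(m)$. For the reverse
bound, note that $P(D\chi_0)^2=\cB(\chi_0,\chi_0)-O(1)\gtrsim m$. For $0<c<(t-\tau_0)/2$, let
$\Omega_c$ be the event that $U-\tau_0<c$ or $V-U<c$. The support of $\chi_0$ and the joint
density bound give $P\{(D\chi_0)^21_{\Omega_c}\}\lesssim cm$ for large $m$. Fix $c$ so that this
is at most half of $P(D\chi_0)^2$.

Outside $\Omega_c$, the outcomes $T\le U$ and $U<T\le V$ have conditional probabilities bounded
away from zero, since $\Lambda_0'\ge1/M$. The values of $Q$ at these two outcomes differ by
$A(V)e^{-f}/S_{A,f}(U)\gtrsim1$. So $\E(\varepsilon^2\mid W,U,V)\gtrsim1$ outside $\Omega_c$, and
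$P(\varepsilon D\chi_0)^2\gtrsim m$. As $\norm{\chi-\chi_0}\lesssim1$, we get
$\sigma_m^2\asymp m$. The summands $\varepsilon D\chi$ are centred and bounded by
$O(m)=o(\sqrt{nm})$. Lindeberg's theorem, applied conditionally, gives
$\sqrt{n_0}\,\Pn_4(\varepsilon D\chi)/\sigma_m\rightsquigarrow N(0,1)$.

\emph{Studentization.} We have $n_0\hat\sigma^2(t)=\Pn_4(QD\hat\chi)^2$, where
$\hat\chi=\phi^T\hat G^{-1}\phi(t)$. By \eqref{eq:Ginv},
$\Pn_4\{D(\hat\chi-\chi)\}^2\le|\hat G|\norm{\hat\chi-\chi}^2=o_P(m)$. Since $DA_0=Du$,
\eqref{eq:means} gives $|Q-\varepsilon|\lesssim\norm u_\infty+h^2$. By \eqref{eq:factor},
\[
P\{(D\chi)^2|Q^2-\varepsilon^2|\}\lesssim m(\norm u_\infty+\norm h_P^2)=o_P(m).
\]
The conditional variance of $\Pn_4(\varepsilon D\chi)^2$ is $O(m^3/n)=o(m^2)$. Hence
$n_0\hat\sigma^2(t)/\sigma_m^2\to1$ in probability, which proves the claim for $A_0(t)$. Under
the additional condition on $m$, Theorem~\ref{thm:rate} gives
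$\hat\beta^T\Pn_1X-\beta_0^T\E X=o_P(\sqrt{m/n})$, and the claim for $\Lambda_0(t)$ follows. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.
\item Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.
\item Chamberlain, G. (1992). Comment: Sequential moment restrictions in panel data. \emph{J. Bus. Econom. Statist.} 10, 20--26.
\item Cheng, G. and Wang, X. (2011). Semiparametric additive transformation model under current status data. \emph{Electron. J. Statist.} 5, 1735--1764.
\item Du, M., Wu, Q., Tong, X. and Zhao, X. (2024). Deep learning for regression analysis of interval-censored data. \emph{Electron. J. Statist.} 18, 4292--4321.
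\item Finkelstein, D. M. (1986). A proportional hazards model for interval-censored failure time data. \emph{Biometrics} 42, 845--854.
\item Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.
\item Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
\item Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Ann. Statist.} 49, 3206--3227.
\item Horowitz, J., Klemel\"a, J. and Mammen, E. (2006). Optimal estimation in additive regression models. \emph{Bernoulli} 12, 271--298.
\item Huang, J. (1996). Efficient estimation for the proportional hazards model with interval censoring. \emph{Ann. Statist.} 24, 540--568.
\item Kolmogorov, A. N. and Tikhomirov, V. M. (1961). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in functional spaces. \emph{Amer. Math. Soc. Transl. Ser. 2} 17, 277--364.
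\item Ma, S. and Kosorok, M. R. (2005). Penalized log-likelihood estimation for partly linear transformation models with current status data. \emph{Ann. Statist.} 33, 2256--2290.
\item Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.} 48, 1875--1897.
\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item van de Geer, S. and Muro, A. (2014). The additive model with different smoothness for the components. arXiv:1405.6584.
\item Vaupel, J. W., Manton, K. G. and Stallard, E. (1979). The impact of heterogeneity in individual frailty on the dynamics of mortality. \emph{Demography} 16, 439--454.
\item Wahl, M. (2014). A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088.
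\item Wainwright, M. J. (2019). \emph{High-Dimensional Statistics}. Cambridge University Press.
\item Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. \emph{Ann. Statist.} 36, 646--664.
\item Wu, Q., Tong, X. and Zhao, X. (2024). Deep partially linear Cox model for current status data. \emph{Biometrics} 80, ujae024.
\item Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.} 27, 1564--1599.
\item Zhang, Y., Hua, L. and Huang, J. (2010). A spline-based semiparametric maximum likelihood estimation method for the Cox model with interval-censored data. \emph{Scand. J. Statist.} 37, 338--354.
\item Zhong, Q., Mueller, J. and Wang, J.-L. (2022). Deep learning for the partially linear Cox model. \emph{Ann. Statist.} 50, 1348--1375.
\item Zhou, J., Zhang, Y. and Yu, Z. (2023). Partial linear Cox model with deep ReLU networks for interval-censored failure time data. arXiv preprint, July 2023.
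\end{list}

\end{document}
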